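# The Bottleneck of a Product Source or Which Regular Divergences Tensorize

Claude

*Autonomous unpublished manuscript*

**Abstract**—The information bottleneck is a rate distortion problem in which probability distributions are reconstructed and a divergence serves as distortion measure. We say that the divergence tensorizes if the rate distortion function of two independent sources is always the one obtained by treating them separately. We determine all regular divergences that tensorize. A regular divergence is defined for strictly positive distributions on all finite alphabets, is invariant under relabeling, is twice continuously differentiable, and satisfies a bound of Pinsker type. The solutions are the positive multiples of the scale invariant alpha-beta divergences, and the Bregman divergences of log-probabilities with an additive potential. Each has a single-letter coding theorem. Additivity, separability, sufficiency and data processing are not assumed. The solutions that satisfy sufficiency are the multiples of the Rényi divergences of real order. For every other additive regular divergence that satisfies sufficiency, block codes beat the single-letter formula on some memoryless source.

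## I. INTRODUCTION

In the information bottleneck method [1] each value of a variable $X$ determines a distribution of another variable $Y$, and this distribution is to be recovered from a compressed version of $X$. Harremoës and Tishby [2] asked whether distortion measures other than information divergence would serve equally well. Their first requirement was a rate distortion theorem, and for that reason they studied divergences that are additive on product distributions.

Additivity gives only the direct half of such a theorem. A block $x^n$ determines a product distribution of $Y^n$, but the decoder may answer with any distribution of $Y^n$. For information divergence this freedom is of no use [3], [4]. We shall find all regular divergences that share this property for pairs of independent sources.

All alphabets $\mathbb B$ for $Y$ are finite with at least two letters, and all distributions on them are strictly positive. It is convenient to use logarithms. Let $W_{\mathbb B}$ be the space of real functions on $\mathbb B$ modulo constants, and identify $u\in W_{\mathbb B}$ with the distribution $P_u$ proportional to $e^u$. We write
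$$(f\oplus f')(y,y')=f(y)+f'(y'),\qquad (f\otimes f')(y,y')=f(y)f'(y'),$$
and call functions of the first kind *sums*. Thus sums correspond to product distributions. The mean of $f$ under $\pi$ is written $\pi(f)$, and information divergence is written $\mathrm{KL}$.

A *divergence* $D$ is a nonnegative function on $W_{\mathbb B}\times W_{\mathbb B}$, given for every alphabet, that vanishes on the diagonal and is invariant under bijections between alphabets. It is *regular* if it is $C^2$ and for each $u$ there is a $c>0$ such that
$$D(u,v)\ge c\,\|P_u-P_v\|^2\quad\text{for all }v.$$
Equivalently, $D$ is $C^2$, the Hessian $H_u$ of $D(u,\cdot)$ at $u$ is positive definite, and $D(u,\cdot)$ is bounded away from zero outside each neighborhood of $u$. The divergence is *additive* if
$$D(u\oplus u',v\oplus v')=D(u,v)+D(u',v').$$

A *source* $S$ consists of a finite random variable $X$ and points $u_x\in W_{\mathbb B}$. Its rate distortion curve is determined by the numbers
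$$L_\beta(S)=\inf_V\big[I(X;V)+\beta\, E\,D(u_X,V)\big],\qquad \beta>0,$$
where $V$ takes finitely many values in $W_{\mathbb B}$. The distortion at rate zero is the *radius* $r(S)=\inf_v E\,D(u_X,v)$. The product $S\times S'$ has independent inputs $X,X'$ and points $u_x\oplus u'_{x'}$. We say that $D$ *tensorizes* if
$$L_\beta(S\times S')=L_\beta(S)+L_\beta(S') \tag{1}$$
for all $\beta>0$ and all sources, on equal or different alphabets.

Three classes of divergences will appear. Let $[t_0,\dots,t_k]$ denote the divided difference in the variable $t$, with derivatives at repeated nodes. For real $a,t_1,t_2$ the *power mean divergence* is
$$D_{a;t_1,t_2}(u,v)=J_{P_{au}}(v-u),\qquad J_\pi(f)=[0,t_1,t_2]\log \pi(e^{tf}).$$
For $t_1\ne t_2$ we have
$$J_\pi(f)=\frac{M_{t_1}f-M_{t_2}f}{t_1-t_2},\qquad M_tf=\frac1t\log\pi(e^{tf}),\quad M_0f=\pi(f),$$
so two power means of the likelihood ratio are compared. The gradient is
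$$\nabla_vD_{a;t_1,t_2}(u,v)=[t_1,t_2]\,P_{au+t(v-u)}. \tag{2}$$
Hence $J_\pi$ increases strictly along rays in $W_{\mathbb B}$, and
$$J_\pi(f)=\tfrac12\operatorname{Var}_\pi f+O(\|f\|^3). \tag{3}$$
These divergences are therefore regular, and they are clearly additive.

If $t_1$ or $t_2$ equals $a$, we speak of a *Hölder divergence*. In terms of probabilities, $D_{a;a,t}$ equals
$$\frac{\log\sum p_i^a}{at}+\frac{\log\sum q_i^a}{a(a-t)}-\frac{\log\sum p_i^{a-t}q_i^t}{t(a-t)},$$
extended by continuity in the parameters. This is the scale invariant alpha-beta family of [5]; see also [6], [7]. It contains the $\gamma$-divergences [8] and the gain-optimized Itakura distortion of speech coding [9]. For $a=1$ and $t=1-\alpha$ it gives
$$\frac1{\alpha(\alpha-1)}\log\sum p_i^\alpha q_i^{1-\alpha},$$
which we call the *Rényi divergence* of order $\alpha\in\mathbb R$. With this normalization order 1 is information divergence and order 0 is reversed information divergence.

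Finally, a divergence is *geometric* if
$$D(u,v)=F(u)-F(v)-\nabla F(v)\cdot(u-v)$$
for convex functions $F$ with $F(u\oplus u')=F(u)+F(u')$. The optimal reconstruction is then a normalized geometric mean. Positive combinations of the divergences $D_{a;a,a}$ are examples, and $D_{1;1,1}$ gives the dual bottleneck of [10].

Our main result is Theorem 11: **a regular divergence tensorizes if and only if it is geometric or a positive multiple of a Hölder divergence.** Along the way we determine the additive regular divergences with an additive radius. Adding sufficiency to tensorization leaves the Rényi divergences, and adding the bottleneck equations leaves information divergence.

The closest earlier characterizations impose conditions on the divergence itself. Additive separable divergences were studied in [2], and Bregman divergences with sufficiency in [11]. Mu, Pomatto, Strack and Tamuz [12] proved that additivity, data processing and a finiteness condition characterize the mixtures of Rényi divergences. Cruz, Calmon and Yu [13] found all $f$-divergences whose value on a product is a function of the values on the factors, a property that they also call tensorization. These product rules concern pairs of product distributions, whereas (1) involves every reconstruction on the product alphabet. That the radius is additive for Rényi divergences belongs to the theory of Augustin information [14], [15]. Our result is similar in spirit to the characterization of $\ell_p$ norms by symmetry and multiplicativity [16], although the method is different.

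## II. ADDITIVITY

Let $p$ be the distribution of $X$, and write $r(q)$ for the radius when $p$ is replaced by $q$. As an infimum of linear functions, $r$ is concave and upper semicontinuous. It is finite on a simplex, so it is continuous [17, Thm. 10.2]. Conditioning on $V$ gives
$$L_\beta(S)=\min\sum_j\lambda_j\big[\mathrm{KL}(q_j\|p)+\beta r(q_j)\big], \tag{4}$$
where the minimum is over finite mixtures $p=\sum_j\lambda_jq_j$. It is attained by Carathéodory's theorem. We first show that additivity need not be assumed.

**Theorem 1:** *If a regular divergence tensorizes, then it is additive and $r(S\times S')=r(S)+r(S')$ for all sources.*

*Proof:* An optimal mixture satisfies $\sum\lambda_j\mathrm{KL}(q_j\|p)\le L_\beta(S)\le\beta r(p)$. It therefore concentrates at $p$ as $\beta\to0$, and $L_\beta(S)/\beta\to r(S)$. This proves that the radius is additive.

Now let the $u_x$ be distinct, let $p$ be positive, and let $\beta\to\infty$. By regularity $r$ vanishes only at point masses. Since $L_\beta(S)\le H(X)$, we have $\sum\lambda_jr(q_j)\to0$. For each $x$ we can thus select a component $q^x$ of the optimal mixture that tends to the point mass at $x$. For large $\beta$ regularity shows that $r(q^x)$ is attained at a point $v^x$, and that $v^x\to u_x$.

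Move a little mass of the letter $x$ from $q^x$ to another selected component $q^z$, keeping the reconstructions fixed. The derivative of the objective is
$$\log q^z(x)+\beta D(u_x,v^z)-\log q^x(x)-\beta D(u_x,v^x).$$
It would be $-\infty$ if $q^z(x)=0$. So mass can be moved in both directions and the derivative vanishes. Hence
$$D(u_x,u_z)=-\lim_{\beta\to\infty}\beta^{-1}\log q^z(x). \tag{5}$$
This also holds for $z=x$, and it holds for any choice of optimal mixtures and of such components.

By (1) and additivity of the radius, a product of optimal mixtures is optimal for $S\times S'$. Applying (5) to its components $q^z\otimes q'^{z'}$ proves that $D$ is additive. ∎

## III. THE RATE DISTORTION THEOREM

The positive results rest on a chain rule. Its proof is the exchange of norms that is familiar from hypercontractivity [18].

**Lemma 2:** *Let $D=D_{a;t_1,t_2}$ with $t_1\ge t_2$. For every $v\in W_{\mathbb B\times\mathbb B'}$,*
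$$D(u\oplus u',v)\ge D(u,v_1)+D(u',v_2), \tag{6}$$
*where $v_1$ depends only on $(v,u')$ and $v_2$ only on $(v,u)$. If $t_2=a$, then $v_1$ depends only on $v$. If $t_1=a$, then $v_2$ depends only on $v$.*

*Proof:* Let $M_t$ act on $y$ with weights $P_{au}$, and let $M'_t$ act on $y'$ with weights $P_{au'}$. Put
$$f=v-u\oplus u',\qquad v_1=M'_{t_2}(v-u'),\qquad v_2=M_{t_1}(v-u).$$
By continuity we may assume that $t_1,t_2$ are distinct and nonzero. Then $t_1-t_2$ times the left side of (6) equals
$$(M_{t_1}-M_{t_2})M'_{t_2}f+(M'_{t_1}-M'_{t_2})M_{t_1}f+\big(M'_{t_2}M_{t_1}f-M_{t_1}M'_{t_2}f\big).$$
The first two terms give the right side of (6). For $t_2>0$ the last term is nonnegative by Minkowski's inequality for $e^{t_2f}$ with exponent $t_1/t_2>1$. For $t_2<0$ the exponent is below 1, and the reverse Minkowski inequality gives the same conclusion.

Finally, $M_a(v-u)$ equals $a^{-1}\log\sum_ye^{av(y,\cdot)}$ up to a constant, and for $a=0$ it equals the uniform average over $y$ up to a constant. Neither depends on $u$. The same applies to $M'_a$. ∎

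A *block code* of rate $R$ maps $X^n$ to one of at most $e^{nR}$ arbitrary points $V\in W_{\mathbb B^n}$. Its distortion is $n^{-1}E\,D(u_{X_1}\oplus\dots\oplus u_{X_n},V)$.

**Theorem 3:** *Power mean divergences have an additive radius. Hölder divergences and geometric divergences tensorize. For these two classes, the infimum of the rates at which block codes for a memoryless source asymptotically achieve distortion $\Delta>0$ is*
$$R_S(\Delta)=\inf\{I(X;V): E\,D(u_X,V)\le\Delta\}. \tag{7}$$

*Proof:* Product reconstructions show that $r$ and $L_\beta$ are subadditive for any additive divergence. If $v$ is constant in (6), then $v_1$ is independent of $X$ and $v_2$ is independent of $X'$. Taking means proves the first assertion.

For a Hölder divergence we may assume by symmetry that $v_1$ is a function of $V$ and $v_2$ a function of $(V,X)$. Independence gives
$$I(X,X';V)=I(X;V)+I(X';V,X)\ge I(X;v_1)+I(X';v_2),$$
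and (1) follows. For a geometric divergence the best reconstruction given $V$ is the conditional mean of $u_X\oplus u'_{X'}$ [19]. This is a sum $v_1\oplus v_2$ of functions of $V$, so the same inequality applies.

Shannon's theorem [20], used with product reconstructions, shows that rates above (7) are achievable. Conversely, a code of rate $R$ and distortion $\Delta$ satisfies $nR+\beta n\Delta\ge L_\beta(S^n)=nL_\beta(S)$. By convexity $R_S(\Delta)=\sup_\beta(L_\beta(S)-\beta\Delta)$. ∎

## IV. CENTROIDS

In this section $D$ is additive and regular. If the radius is additive, a product of optimal reconstructions is optimal. We shall turn this fact into functional equations.

For a base point $v$ and a displacement $w$, define $\ell_v(w)\in W_{\mathbb B}$ by
$$H_v(\ell_v(w),g)=-\frac d{d\varepsilon}D(v+w,v+\varepsilon g)\Big|_{\varepsilon=0}\quad\text{for all }g.$$
The map $\ell_v$ is $C^1$ and $\ell_v(0)=0$. Since the gradient of $D$ vanishes on the diagonal, the derivative of $\ell_v$ at 0 is the identity. We omit base points when they are clear. In particular $\ell(w\oplus w')$ has base point $v\oplus v'$.

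Differentiating the additivity of $D$ gives
$$H_{v\oplus v'}(f\oplus f',g\oplus g')=H_v(f,g)+H_{v'}(f',g') \tag{8}$$
and shows that
$$\ell(w\oplus w')-\ell(w)\oplus\ell(w')\ \text{ is $H$-orthogonal to all sums.} \tag{9}$$

Functions of $w$ are extended linearly to finitely supported signed measures $\xi$ on $W_{\mathbb B}$. We call $\xi$ *balanced* at $v$ if $\ell_v(\xi)=0$. Let $\xi\oplus\xi'$ be the image of the product measure under $\oplus$. The *product condition* says that $\xi\oplus\xi'$ is balanced at $v\oplus v'$ whenever $\xi$ and $\xi'$ are balanced at $v$ and $v'$.

**Lemma 4:** *If the radius is additive, then the product condition holds.*

*Proof:* The image of $\ell_v$ contains a neighborhood of 0. Hence the positive and negative parts of a balanced measure both become balanced when a suitable common atom is added. We may thus assume that $\xi$ and $\xi'$ are positive.

The function $z\mapsto\sum_w\xi(w)D(v+w,z)$ is nonnegative, $C^2$ and stationary at $v$. By regularity $v$ becomes a global minimizer when $nD(v,z)$ is added with $n$ large. The same holds for $\xi'$. Additivity of $D$ and of the radius makes $v\oplus v'$ a minimizer for the product of the two resulting sources. So $(\xi+n\delta_0)\oplus(\xi'+n\delta_0)$ is balanced for all large $n$. The constant term of this polynomial in $n$ gives the claim. ∎

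The next two lemmas use invariance under relabeling as a substitute for separability. Consider a family of maps $h_v$ from $W_{\mathbb B}$ to $W_{\mathbb B}$ or to $\mathbb R^{\mathbb B}$, given for all alphabets and base points. It is *natural* if it commutes with relabelings and
$$h_{v\oplus v'}(w\oplus0)=h_v(w)\otimes1 .$$

**Lemma 5:** *Let $h$ be natural.*

*(a) If $w(y_1)=w(y_2)$, then $h_v(w)(y_1)=h_v(w)(y_2)$.*

*(b) If the $h_v$ are linear, there is a number $\lambda$, independent of alphabet and base point, such that $h_v(w)=\lambda w$ in $W_{\mathbb B}$.*

*Proof:* The transposition of $(y_1,y_1)$ and $(y_2,y_2)$ fixes the base point $v\oplus(-v)$. In (a) it also fixes $w\oplus0$, which proves the claim.

In (b) consider, at this base point, the linear functional $\Phi\mapsto h(\Phi)(y_1,y_1)-h(\Phi)(y_2,y_2)$. It changes sign under the transposition, so it is a multiple of $\Phi(y_1,y_1)-\Phi(y_2,y_2)$. Taking $\Phi=w\oplus0$ gives
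$$h_v(w)(y_1)-h_v(w)(y_2)=\lambda_{y_1y_2}\big(w(y_1)-w(y_2)\big).$$
Summing around triples of letters shows that these coefficients have a common value $\lambda_v$. Naturality gives $\lambda_v=\lambda_{v\oplus v'}=\lambda_{v'}$. ∎

**Lemma 6:** *For every alphabet and every $z\in(W_{\mathbb B})^k$ let $\chi(z)\in\mathbb C^{\mathbb B}$ be a nonzero vector. Suppose that $\chi$ is continuous, commutes with relabelings, and satisfies $\chi(z\oplus z')=\chi(z)\otimes\chi(z')$. Then there is an $s\in\mathbb C^k$ such that $\chi(z)$ is always proportional to $e^{s\cdot z}$.*

*Proof:* For $d\in\mathbb R^k$ let $(\alpha_0(d),\alpha_1(d))$ be the value of $\chi$ at the two-letter vector $(0,d)$. If $z(y_1)-z(y_0)=d$, then $z\oplus(0,d)$ has equal values at $(y_1,0)$ and $(y_0,1)$. Thus
$$\chi(z)(y_1)\,\alpha_0(d)=\chi(z)(y_0)\,\alpha_1(d). \tag{10}$$
We have $\alpha_0(0)=\alpha_1(0)\neq0$. Taking $z=(0,d,d+d')$ shows that $\alpha_1/\alpha_0$ is multiplicative near 0, so near 0 it equals $e^{s\cdot d}$. For arbitrary $d$, apply (10) to $z=(0,d/n,2d/n,\dots,d)$ with $n$ large, first at neighboring letters and then at the end points. This gives $\alpha_1(d)=e^{s\cdot d}\alpha_0(d)\ne0$, and (10) finishes the proof. ∎

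**Lemma 7:** *Assume the product condition. Then $\ell$ is natural. Moreover there are a constant $b$ and natural families $\rho,\mu$ with values in $\mathbb R^{\mathbb B}$, where $\rho$ is continuous in $(v,w)$, $\rho(0)=1$ and $\mu$ is linear, such that*
$$\frac d{d\varepsilon}\ell(\varepsilon f\oplus w')\Big|_{\varepsilon=0}\equiv f\otimes\rho(w'), \tag{11}$$
$$\rho(w\oplus w')-\rho(w)\otimes\rho(w')\equiv\ell(w)\otimes\mu(\ell(w')) \tag{12}$$
*modulo functions of $y'$, and*
$$\ell(w\oplus w')\equiv\ell(w)\otimes\rho(w')+\rho(w)\otimes\ell(w')-b\,\ell(w)\otimes\ell(w') \tag{13}$$
*modulo sums.*

*Proof:* Denote the left side of (11) by $T_{w'}f$. If $\xi'$ is balanced, then $w\mapsto\ell(w\oplus\xi')$ vanishes on balanced measures, so it is a linear function of $\ell(w)$. Differentiation at 0 identifies this function:
$$\ell(w\oplus\xi')=T_{\xi'}\ell(w). \tag{14}$$
For $\xi'=\delta_0$ this says that $\ell$ is natural.

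Fix $v'$, $w'$ and $y'$. The maps $f\mapsto(T_{w'}f)(\cdot,y')\in W_{\mathbb B}$ form a natural linear family. By Lemma 5 they are multiplication by a scalar, which we call $\rho(w')(y')$. This proves (11), and the stated properties of $\rho$ follow from those of $\ell$.

For balanced $\xi'$, formula (14) now reads $\ell(w\oplus\xi')\equiv\ell(w)\otimes\rho(\xi')$ modulo functions of $y'$. Replace $w$ by $\varepsilon f\oplus w$, differentiate, and take a difference in the first of the three letters. The result is $\rho(w\oplus\xi')=\rho(w)\otimes\rho(\xi')$. By symmetry, both
$$Z=\rho(w\oplus w')-\rho(w)\otimes\rho(w')$$
and, modulo sums,
$$N=\ell(w\oplus w')-\ell(w)\otimes\rho(w')-\rho(w)\otimes\ell(w')$$
vanish when either argument is replaced by a balanced measure. They are therefore bilinear functions of $f=\ell(w)$ and $f'=\ell(w')$. These functions are natural in each argument, because $\ell$ and $\rho$ are natural and the values of $\ell_v$ span $W_{\mathbb B}$.

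Lemma 5(b), applied to $f\mapsto Z(f,f')(\cdot,y')$, gives a scalar $\mu(f')(y')$ and proves (12). Functions modulo sums form the space $W_{\mathbb B}\otimes W_{\mathbb B'}$. Applying the lemma to each coordinate of $N$ in the second factor gives $N=f\otimes Af'$, where $A$ is natural and linear. A second application gives $Af'=-bf'$. ∎

## V. RATE ZERO

We can now solve the problem at rate zero.

**Theorem 8:** *For an additive regular divergence $D$ the following are equivalent.*

1. *The radius is additive.*
2. *The product condition holds.*
3. *$D$ is geometric or a positive multiple of a power mean divergence.*

*Proof:* In view of Theorems 1 and 3 and Lemma 4, it remains to derive 3 from 2.

Call $h\in\mathbb R^{\mathbb B'}$ *admissible* at $v'$ if there is a number $\varphi_{v'}(h)$ such that
$$H_{v\oplus v'}(f\otimes h,\,g\otimes1)=\varphi_{v'}(h)\,H_v(f,g) \tag{15}$$
for all $\mathbb B$, $v$ and $f,g\in\mathbb R^{\mathbb B}$. The admissible functions form a vector space on which $\varphi_{v'}$ is linear. By (8) it contains the constants, $\varphi_{v'}(1)=1$, and $h$ is admissible at $v'$ if and only if $h\otimes1$ is admissible at $v'\oplus v''$. Differentiating (9) at $w=0$ and using (8) and (11), we see that
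$$\rho(w')\text{ is admissible and }\varphi_{v'}(\rho(w'))=1. \tag{16}$$

*Case 1: some indicator $1_E$ is not admissible at some $v$.* Fix $y_1\in E$ and $y_0\notin E$. By Lemma 5(a), $\rho(d1_E)$ is a combination of $1$ and $1_E$. So (16) forces $\rho(d1_E)=1$ for all real $d$. By the same lemma $\ell(d1_E)=\gamma(d)1_E$, where $\gamma(0)=0$ and $\gamma'(0)=1$.

We first show that $\mu_v(1_E)=0$. By Lemma 5(b) we can write $\mu_v(f)=\kappa f-m_v(f)$, with a universal constant $\kappa$ and a linear functional $m_v$ on $\mathbb R^{\mathbb B}$. The function $\rho(d1_E\oplus(-d1_E))$ has equal values at $(y_1,y_1)$ and $(y_0,y_0)$. Computing their difference from (12), one letter at a time, gives
$$0=\gamma(d)\gamma(-d)\big(\kappa-2m_v(1_E)\big).$$
Thus $m_v(1_E)=\kappa/2$ for every non-admissible indicator.

Consider $\mathbb B\times\{1,2\}$ with base point $v\oplus0$. The indicator of $E\times\{1,2\}$ is not admissible. Neither are those of $E\times\{1\}$ and $E\times\{2\}$, since a relabeling exchanges them and their sum is not admissible. Linearity of $m_{v\oplus0}$ gives $\kappa/2=\kappa$. Hence $\kappa=0$ and $\mu_v(1_E)=0$.

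Now let $w$ be arbitrary, on any alphabet and at any base point. By (12), $\rho(w\oplus d1_E)-\rho(w)\otimes1$ depends only on the second letter. By Lemma 5(a) it depends only on the value of $1_E$. It is admissible, so it is constant. Given letters $z_1,z_2$, choose $d=w(z_2)-w(z_1)$. Then $w\oplus d1_E$ has equal values at $(z_1,y_1)$ and $(z_2,y_0)$, so $\rho(w)(z_1)=\rho(w)(z_2)$. By (16), $\rho$ is identically 1.

Differentiating (13) and comparing with (11) now gives $b=0$. So $\ell(w\oplus w')$ is a sum, and by (9) it equals $\ell(w)\oplus\ell(w')$. The same two letters give
$$\ell(w)(z_2)-\ell(w)(z_1)=\gamma\big(w(z_2)-w(z_1)\big).$$
Taking three letters shows that $\gamma$ is additive. Hence $\gamma(d)=d$ and $\ell(w)=w$.

The gradient $\nabla_vD(u,v)$ is therefore affine in $u$. So $D(\cdot,v)$ differs from $F=D(\cdot,0)$ by an affine function. Since it has the minimum 0 at $v$, it is the Bregman divergence of $F$. Nonnegativity and additivity of $D$ show that $F$ is convex and additive. Thus $D$ is geometric.

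*Case 2: all functions are admissible.* Each $\varphi_v$ is then a signed measure of mass 1 that depends continuously on $v$ and commutes with relabelings. Using (15) twice gives $\varphi_{v\oplus v'}=\varphi_v\otimes\varphi_{v'}$. By Lemma 6, $\varphi_v=P_{av}$, and $a$ is real because $\varphi_v$ is real.

Define $A_v$ on $W_{\mathbb B}$ by $H_v(f,g)=\operatorname{Cov}_{\varphi_v}(f,A_vg)$. Equation (15) says that $A$ is natural, so $A$ is a positive scalar. After rescaling $D$ we have $H_v=\operatorname{Cov}_{\varphi_v}$.

Represent $\ell(w)$ by the function with $\varphi$-mean 0, and put $k=\rho-b\ell/2$, which has mean 1. We claim that
$$\ell(w\oplus w')=\ell(w)\otimes k(w')+k(w)\otimes\ell(w'). \tag{17}$$
By (13) the two sides differ by a sum. By (9) they have the same projection on the sums. Both have mean 0, so they are equal.

Equation (17) is the sine addition law, and we begin with the classical way of solving it [21]. Expand $\ell(w\oplus w'\oplus w'')$ in two ways. With $n(w,w')=k(w\oplus w')-k(w)\otimes k(w')$ this gives
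$$n(w,w')\otimes\ell(w'')=\ell(w)\otimes n(w',w'').$$
Fix $w''$ and a letter where $\ell(w'')\neq0$, and use this identity twice. It follows that $n(w,w')=\delta^2\ell(w)\otimes\ell(w')$ for a constant $\delta\in\mathbb C$. Hence $k+\delta\ell$ and $k-\delta\ell$ are multiplicative. They have mean 1, and they equal 1 when $w=0$. By Lemma 6 with $z=(v,w)$ they are $\chi_{s_1}$ and $\chi_{s_2}$ for some $s_1,s_2\in\mathbb C$, where
$$\chi_s=\frac{e^{sw}}{\varphi_v(e^{sw})}$$
and the denominators never vanish.

This forces $s_1$ and $s_2$ to be real. Indeed, for nonreal $s$ the numbers $e^{sd}+e^{sd'}$ with $d,d'\in\mathbb R$ fill a set with nonempty interior. The nonnegative rational combinations of three numbers $e^{sd_j}$ with arguments $0$, $2\pi/3$ and $4\pi/3$ are dense in $\mathbb C$. So a number of the first kind is the negative of one of the second kind. Clearing denominators gives a $w$ with $\sum_ye^{sw(y)}=0$, which is a contradiction at $v=0$.

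If $\delta\ne0$, then $\ell=(\chi_{s_1}-\chi_{s_2})/(2\delta)$, and the derivative at $w=0$ gives $2\delta=s_1-s_2$. If $\delta=0$, then $k=\chi_s>0$ with $s=s_1=s_2$, and $\exp(\ell/k)$ is multiplicative by (17). Lemma 6, together with the value and derivative at $w=0$, shows that $\ell/k-w$ does not depend on the letter. Since $\ell$ has mean 0, we get $\ell=\partial\chi_s/\partial s$.

In both cases $\ell$ is the divided difference of $\chi_s$ at $s_1,s_2$. With $t_i=a-s_i$ and $w=u-v$ this means that
$$\nabla_vD(u,v)=-\varphi_v\,\ell(w)=[t_1,t_2]\,P_{au+t(v-u)}.$$
By (2), $D=D_{a;t_1,t_2}$. ∎

*Remark 9:* Rényi divergences are not the only divergences with data processing and an additive radius. Another example is $2D_{1;2,0}$, which equals $\mathrm{KL}(P\|Q)+\frac12\log\sum q_i^2/p_i$.

## VI. POSITIVE RATES

Outside the Hölder class each reconstruction in (6) depends on the other input. We shall construct a source on which a code can exploit this. The source has one coarse bit and a large amount of fine random structure. The fine structure is too expensive to describe, but it makes the weights in the distortion depend strongly on the coarse bit.

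**Theorem 10:** *Let $D=D_{a;t_1,t_2}$ with $t_1\neq a$ and $t_2\ne a$. Then $L_\beta(S\times S)<2L_\beta(S)$ for some source $S$ and some $\beta>0$.*

*Proof:* Put $s_i=a-t_i\ne0$. Let $h$ be a nonconstant function on a finite abelian group $G$, and put
$$\psi(s)=\log\frac1{|G|}\sum_ze^{sh(z)}.$$
By adding a constant to $h$ we arrange that the divided difference of $\psi$ at $s_1,s_2$ vanishes. Since $\psi$ is strictly convex and $\psi(0)=0$, the number $\iota=\psi(s_1)=\psi(s_2)$ is nonzero. Replacing $h$ by an $n$-fold sum $h\oplus\dots\oplus h$ multiplies $\psi$ by $n$. We may therefore assume that $m=\tanh(\iota/2)$ satisfies $m^2>1/3$.

Let $X=(x,\omega)$ be uniform on $\{0,1\}\times G^N$. On $\mathbb B=\{0,1\}\times\{1,\dots,N\}\times G$ put
$$u_X(y,i,z)=1_x(y)\big(\theta+h(z+\omega_i)\big),\qquad 0\le\theta\le1,$$
where $1_x$ is the indicator of $y=x$. For this source
$$L_\beta(S)=-\log\sup_vE\,e^{-\beta D(u_X,v)}. \tag{18}$$
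Indeed, for fixed $v$ the minimum over $q$ of $\mathrm{KL}(q\|p)+\beta E_qD(u_X,v)$ is $-\log Ee^{-\beta D(u_X,v)}$. A group of relabelings acts transitively on the inputs, so the translates of the minimizing $q$ average to $p$. Now (18) follows from (4). The same formula holds for $S\times S$.

*Step 1: coarse reconstructions.* Let $g$ depend only on $y$. The $y$-marginal of $P_{au_X+t(g-u_X)}$ is proportional to
$$\exp\{(\psi(a-t)+a\theta)1_x+t(g-\theta1_x)\}.$$
Replacing $\psi(a-t)$ by $\iota$ does not change its divided difference at $t_1,t_2$. Let $\pi_x=P_{(\iota+a\theta)1_x}$ on $\{0,1\}$. Integrating (2) gives
$$D(u_X,g)=d+J_{\pi_x}(g-\theta1_x), \tag{19}$$
where $d=D(u_X,\theta1_x)$ does not depend on $X$ or $N$. In the same way, if $g$ depends only on $(y,y')$,
$$D(u_X\oplus u_{X'},g)=2d+J_{\pi_x\otimes\pi_{x'}}\big(g-\theta(1_x\oplus1_{x'})\big). \tag{20}$$

*Step 2: arbitrary reconstructions.* We claim that there is an $\eta>0$, independent of $\theta$, such that for $\beta>\max(0,t_1t_2)$,
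$$\limsup_{N\to\infty}\,\sup_vEe^{-\beta D(u_X,v)}\le e^{-\beta d}\sup_{g\in\mathbb R^2}\frac12\sum_xe^{-\beta K_x(g)}, \tag{21}$$
where $K_x(g)=\min\{\eta,J_{\pi_x}(g-\theta1_x)\}$.

We write $D$ as a gain-optimized separable distortion, as is done for the Itakura distortion [9]. Put
$$j(\zeta)=[0,t_1,t_2]e^{t\zeta},\qquad \Theta(J)=\frac{1-e^{-t_1t_2J}}{t_1t_2},$$
with $\Theta(J)=J$ if $t_1t_2=0$. The function $\Theta$ is increasing, and $j'(\zeta)=[t_1,t_2]e^{t\zeta}$ has the sign of $\zeta$. We have
$$\Theta(J_\pi(f))=\min_{c\in\mathbb R}\pi\big(j(f-c)\big). \tag{22}$$
To see this, let $t_1,t_2$ be distinct and nonzero. At a minimizing $c$ the two means $\pi(e^{t_i(f-c)})$ have a common value $e^\lambda$. Then $J_\pi(f)=-\lambda/(t_1t_2)$, and the right side of (22) is $(1-e^\lambda)/(t_1t_2)$. The other cases follow by continuity, since $c$ may be restricted to $[\min f,\max f]$.

For $f\in\mathbb R^{\mathbb B}$ put $A(X,f)=P_{au_X}(j(f-u_X))$. For a function $g$ of $y$ alone, this is a number $A_x(g)$ that does not depend on $\omega$ or $N$. By the choice of $\psi$, its partial derivatives are positive multiples of $j'(g(x)-\theta)$ and $j'(g(1-x))$. So $A_x$ has its only minimum at $\theta1_x$, and by (22) the minimum is $\Theta(d)$.

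Let $C=2+\max|h|$. By compactness there is an $\eta>0$ such that $A_x\ge\Theta(d+\eta)$ on the boundary of $[-C,C]^2$ for all $\theta\in[0,1]$.

Fix $v\in\mathbb R^{\mathbb B}$, and let $f_c$ be $v-c$ truncated to $[-C,C]$. Since $|u_X|<C$, truncation does not increase $A$. Thus
$$\Theta(D(u_X,v))\ge\inf_cA(X,f_c).$$
For every $(i,z)$ we also have
$$A_x\big(f_c(\cdot,i,z)\big)\ge\Theta\big(d+K_x(v(\cdot,i,z))\big).$$
This follows from the choice of $\eta$ if one of the two values has been truncated, and from (19) and (22) otherwise.

Given $x$, and for $|f|\le C$, the quantity $A(X,f)$ is an average of $N$ independent terms. These are bounded, and Lipschitz in $f$ for the maximum norm, with constants independent of $N$. The conditional mean is the average of $A_x(f(\cdot,i,z))$ over $(i,z)$. All coordinates of $f_c$ are monotone in $c$, so the curve $c\mapsto f_c$ has an $\varepsilon$-net of size $O(N/\varepsilon)$. By Hoeffding's inequality and a union bound,
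$$\Theta(D(u_X,v))\ge\frac1{N|G|}\sum_{i,z}\Theta\big(d+K_x(v(\cdot,i,z))\big)-o(1)$$
with probability $1-o(1)$, uniformly in $v$.

The function $e^{-\beta\Theta^{-1}(\zeta)}$ equals $(1-t_1t_2\zeta)^{\beta/(t_1t_2)}$, or $e^{-\beta\zeta}$ if $t_1t_2=0$. It is decreasing and convex. Applying it, using Jensen's inequality and averaging over $X$ proves (21).

*Step 3: comparison.* Put $\sigma^2=(1-m^2)/4$ and $\theta=1/(\sigma\sqrt\beta)$, and let $\beta\to\infty$. Under $\pi_x$ the mean of $1_x$ tends to $(1+m)/2$ and its variance tends to $\sigma^2$.

Up to a constant, every $g\in\mathbb R^2$ has the form $g(y)=\zeta\theta y$. By (3) the two values $\beta K_x(g)$ tend to $(\zeta\pm1)^2/2$, locally uniformly in $\zeta$. Since $J$ increases along rays, the exponentials converge uniformly on $\mathbb R$. Hence the supremum on the right of (21) tends to
$$\sup_\zeta e^{-(1+\zeta^2)/2}\cosh\zeta=e^{-1/2}.$$

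For the product source take $g(y,y')=2\zeta\theta(y-\frac12)(y'-\frac12)$. Let $\epsilon=1$ if $x=x'$ and $\epsilon=-1$ otherwise, and let $U,U'$ be the centered versions of $1_x(y)$ and $1_{x'}(y')$. Up to a constant and an error $o(\theta)$, the argument of $J$ in (20) is
$$\theta\big[(\epsilon\zeta m-1)(U+U')+2\epsilon\zeta UU'\big].$$
By (3), $\beta J$ tends to $1-2\epsilon\zeta m+\zeta^2(1+m^2)/2$. Therefore
$$e^{2\beta d}\,Ee^{-\beta D(u_X\oplus u_{X'},g)}\longrightarrow e^{-1-\zeta^2(1+m^2)/2}\cosh(2\zeta m).$$
Since $m^2>1/3$, this exceeds $e^{-1}$ for small $\zeta\ne0$. Choose such a $\zeta$, then $\beta$ large, and then $N$ large. Formulas (18) and (21) give the strict inequality. ∎

**Theorem 11:** *A regular divergence tensorizes if and only if it is geometric or a positive multiple of a Hölder divergence.*

*Proof:* These divergences tensorize by Theorem 3. Conversely, by Theorems 1 and 8 a regular divergence that tensorizes is geometric or a positive multiple of some $D_{a;t_1,t_2}$. In the latter case Theorem 10 shows that $t_1=a$ or $t_2=a$. ∎

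## VII. SUFFICIENCY AND THE BOTTLENECK EQUATIONS

A divergence satisfies *sufficiency* if it is unchanged when letters are split into several letters with the same conditional probabilities under both distributions. Under this condition an additive divergence that fails to tensorize already fails on two copies of a single source.

**Theorem 12:** *Let $D$ be a regular divergence that satisfies sufficiency. Then $D$ tensorizes if and only if it is a positive multiple of a Rényi divergence of real order. If $D$ is additive and is not such a multiple, then $L_\beta(S\times S)<2L_\beta(S)$ for some $S$ and $\beta$, so block codes for this memoryless source beat (7) at some distortion level.*

*Proof:* We first use Chentsov's argument [22]. At the uniform distribution on $n$ letters, symmetry makes $H$ a multiple $c_n$ of the covariance. Splitting letters into equal parts gives $c_n=c_{nk}=c_k$. Every rational distribution can be split into a uniform one, so by continuity $H_v=c\operatorname{Cov}_{P_v}$ for all $v$.

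For a multiple of a Hölder divergence this forces $a=1$, by (3). A geometric divergence is determined by $H$, so it must be a multiple of reversed information divergence. The first assertion now follows from Theorem 11.

Suppose next that $D$ is additive, so that $L_\beta(S\times S)\le2L_\beta(S)$, and that equality always holds. Then $r(S\times S)=2r(S)$. The proof of Lemma 4 shows that $\xi\oplus\xi$ is balanced for every positive balanced $\xi$. By polarization $\xi_1\oplus\xi_2+\xi_2\oplus\xi_1$ is balanced whenever $\xi_1$ and $\xi_2$ are balanced at the same point.

The family $\ell$ is natural. Indeed, $\ell_{v\oplus0}(w\oplus0)$ does not depend on $y'$ by symmetry, so it equals $\ell_v(w)\oplus0$ by (9). Splitting letters preserves $D$ and $H$, which extends this identity to base points $v\oplus v'$ with $P_{v'}$ rational. Continuity extends it to all $v'$.

Let $\xi$ and $\xi'$ be balanced at $v$ and $v'$. Then $\xi_1=\xi\oplus\delta_0$ and $\xi_2=\delta_0\oplus\xi'$ are balanced at $v\oplus v'$. With $\Gamma=\ell(\xi\oplus\xi')$, the polarized relation says that $\Gamma(y_1,y_2')+\Gamma(y_2,y_1')$ is constant. Hence $\Gamma$ is constant, which is the product condition. By Theorems 8 and 10, $D$ is geometric or a multiple of a Hölder divergence, and thus a multiple of a Rényi divergence.

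If the inequality is strict for some $S$, Shannon's theorem applied to $S\times S$ supplies the better codes. ∎

*Remark 13:* The additive divergences $c_1\mathrm{KL}(P\|Q)+c_2\mathrm{KL}(Q\|P)$ found in [2] thus fail to satisfy (7) in general when $c_1,c_2>0$. Here the source of the gain is easy to see. The reconstruction $Q=\varepsilon Q_1+(1-\varepsilon)Q_2$ satisfies
$$\mathrm{KL}(P\|Q)\le \mathrm{KL}(P\|Q_1)-\log\varepsilon,\qquad \mathrm{KL}(Q\|P)\le\varepsilon \mathrm{KL}(Q_1\|P)+\mathrm{KL}(Q_2\|P).$$
On long blocks each of the two terms can therefore have its own reconstruction.

For $D_{a;a,t}$ with $t\neq a$, formula (2) shows that an optimal reconstruction point satisfies
$$P_{av}=E\big[P_{(a-t)u_X+tv}\mid V=v\big].$$
For $a=1$ and $t<1$ this is Augustin's fixed point equation [14]. For $(a,t)=(1,0)$ it is the bottleneck equation, which says that the reconstruction is the mixture of the distributions it represents. We obtain a characterization of information divergence that uses neither separability nor sufficiency. It is related to the characterization of entropy in [23].

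**Corollary 14:** *Let $D$ be regular and tensorize. If for every source the radius is attained at the mixture $E\,P_{u_X}$, then $D$ is a positive multiple of information divergence.*

*Proof:* Every positive $\xi$ with $\sum\xi(w)(P_{v+w}-P_v)=0$ is balanced. As in Lemma 4 this extends to signed $\xi$. So $\ell_v(w)$ is a linear function of $P_{v+w}-P_v$, and its derivative at 0 gives $\ell_v(w)=e^w/P_v(e^w)$ in $W_{\mathbb B}$.

Geometric divergences, including $D_{a;a,a}$, have $\ell(w)=w$ and are excluded. The remaining divergences in Theorem 11 have
$$\ell_v(w)=\frac{e^{sw}}{s\,P_{av}(e^{sw})},\qquad s=a-t\neq0 .$$
Comparison on three letters gives $s=1$, and then $a=1$. ∎

## VIII. CONCLUSION

The table lists the regular divergences, up to positive factors, that have each combination of properties.

| Properties | Regular divergences |
|---|---|
| Additivity and additive radius | Power mean or geometric |
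| Tensorization | Hölder or geometric |
| Tensorization and sufficiency | Rényi of real order |
| Tensorization and mixtures as optimal reconstructions | Information divergence |

The classification does not cover non-smooth divergences such as the Rényi divergence of order $\infty$. The geometric class has been described through its potentials, and we have not parametrized these.

Additivity is necessary for a regular divergence to tensorize, but it is not sufficient, even together with data processing and an additive radius. Among regular divergences with sufficiency, tensorization leaves one bottleneck for each Rényi order. The information bottleneck is the only one of these in which the optimal reconstruction is always the conditional distribution of $Y$.

## REFERENCES

[1] N. Tishby, F. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conference*, pp. 368–377, 1999.

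[2] P. Harremoës and N. Tishby, "The information bottleneck revisited or how to choose a good distortion measure," in *Proc. IEEE Int. Symp. Inform. Theory*, Nice, 2007.

[3] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inform. Theory*, vol. 21, pp. 493–501, 1975.

[4] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inform. Theory*, vol. 21, pp. 629–637, 1975.

[5] A. Cichocki, S. Cruces, and S. Amari, "Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization," *Entropy*, vol. 13, pp. 134–170, 2011.

[6] F. Nielsen, K. Sun, and S. Marchand-Maillet, "On Hölder projective divergences," *Entropy*, vol. 19, art. 122, 2017.

[7] J.-B. Regli and R. Silva, "Alpha-beta divergence for variational inference," arXiv:1805.01045, 2018.

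[8] H. Fujisawa and S. Eguchi, "Robust parameter estimation with a small bias against heavy contamination," *J. Multivariate Anal.*, vol. 99, pp. 2053–2081, 2008.

[9] R. M. Gray, A. Buzo, A. H. Gray, and Y. Matsuyama, "Distortion measures for speech processing," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 28, pp. 367–376, 1980.

[10] Z. Piran, R. Shwartz-Ziv, and N. Tishby, "The dual information bottleneck," arXiv:2006.04641, 2020.

[11] J. Jiao, T. A. Courtade, A. No, K. Venkat, and T. Weissman, "Information measures: the curious case of the binary alphabet," *IEEE Trans. Inform. Theory*, vol. 60, pp. 7616–7626, 2014.

[12] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, pp. 475–506, 2021.

[13] R. Cruz, F. P. Calmon, and Q. Yu, "A complete characterization of tensorizable $f$-divergences," arXiv:2608.28556, 2026.

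[14] B. Nakiboğlu, "The Augustin capacity and center," *Probl. Inf. Transm.*, vol. 55, pp. 299–342, 2019.

[15] M. Mosonyi and T. Ogawa, "Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions," arXiv:1811.10599, 2018.

[16] G. Aubrun and I. Nechita, "The multiplicative property characterizes $\ell_p$ and $L_p$ norms," *Confluentes Math.*, vol. 3, pp. 637–647, 2011.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, pp. 159–182, 1975.

[19] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, pp. 1705–1749, 2005.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 1991.

[21] H. Stetkær, *Functional Equations on Groups*. World Scientific, 2013.

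[22] N. N. Chentsov, *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

[23] J. Aczél, B. Forte, and C. T. Ng, "Why the Shannon and Hartley entropies are 'natural'," *Adv. Appl. Probab.*, vol. 6, pp. 131–146, 1974.
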